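\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{assA}{Assumption A}
\newtheorem*{assB}{Assumption B$_N$}
\newtheorem*{assC}{Assumption C}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\y}{\mathsf y}
\newcommand{\h}{\mathsf h}
\newcommand{\vv}{\mathsf v}
\newcommand{\w}{\mathbf w}
\newcommand{\wt}{\widetilde}

\title{Short-time expansion of characteristic functions to all orders\\ under rough volatility and jumps}
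\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We expand, to arbitrary order, the conditional characteristic function of the normalized increment of an It\^o semimartingale over an interval of length $T\to0$. The drift, volatility and jump intensity are smooth functions, of polynomial growth, of a Volterra state process with Hurst parameter $H\le\frac12$ and finite moments. Both the price and the state may have jumps of any activity. If the Volterra structure extends through $N$ layers of coefficients, and the next layer is continuous in mean square, the error is $o(T^{NH})$. The expansion of Chong and Todorov has error $o(T^{2H})$. If the state solves a closed equation and volatility is bounded away from zero, our expansion is uniform over all frequencies and yields an Edgeworth expansion of the density and its derivatives. We also bound the extra error caused by Poisson jumps with general predictable sizes, and show that its two main exponents are optimal. Under mild growth and integrability conditions, this widens the parameter range of the Chong--Todorov expansion and corrects one of its coefficients.
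\end{abstract}

\section{Introduction}

Let $x$ be an It\^o semimartingale on a filtered probability space $(\Omega,\cF,(\cF_t)_{t\ge0},\Q)$ satisfying the usual conditions:
\begin{equation}\label{eq:ito}
dx_s=\alpha_s\,ds+\sigma_s^\top dW_s+\int\gamma(s,z)\,\mu(ds,dz)+\int\delta(s,z)\,\wt\mu(ds,dz).
\end{equation}
Here $W$ is a Brownian motion, $\mu$ is a jump measure and $\wt\mu$ is its compensated version. Writing $\E_t$ for expectation given $\cF_t$, we study
\begin{equation}\label{eq:L}
\cL_{t,T}(u)=\E_t\bigl[e^{iu(x_{t+T}-x_t)/\sqrt T}\bigr]\qquad\text{as }T\downarrow0.
\end{equation}
Its limit, $e^{-u^2|\sigma_t|^2/2}$, underlies volatility estimators based on returns \cite{JT} and on short-dated options \cite{T19}. The corrections to this limit describe leverage, volatility of volatility and jumps.

Todorov \cite{T21} computed such corrections for semimartingale characteristics and finite variation jumps. Chong and Todorov \cite{CT} allowed rough characteristics, with Hurst parameter $H<\frac12$, and infinite variation jumps. Their error is $o(T^{2H})$, subject to inequalities linking roughness and jump activity. For $H=0.1$ this is only $o(T^{1/5})$, and their simulations suggest that the omitted terms matter when $H$ is small.

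The purpose of this paper is to obtain every order. We take the characteristics to be smooth functions of a state process of Volterra type. The coefficients of the state may depend on further such processes, down to a depth $N$ at which no dynamics are specified. Theorem~\ref{thm:main} gives terms $\cL^{(n)}_{t,T}(u)=O(T^{nH})$, computed by repeated application of one explicit operator, such that
\[
\Bigl|\cL_{t,T}(u)-\sum_{n=0}^N\cL^{(n)}_{t,T}(u)\Bigr|\le C(1+|u|)^{4N+2}\,T^{NH}\bigl(T^H+\omega(T)\bigr)
\]
for all $u\in\R$ and $T\le1$. Here $\omega$ measures the mean-square fluctuation of the last layer. The state must have all moments and the coefficients must have derivatives of polynomial growth. No relation between roughness and jump activity is needed, and the price jumps need no moments. As an application, we derive an Edgeworth expansion of every order for the density of the increment, when the state equation is closed and volatility is bounded away from zero.

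Theorem~\ref{thm:main} requires the \emph{compensator} of the price jumps to depend smoothly on the state. In \cite{CT}, the jump \emph{sizes} vary instead, and the L\'evy measure is arbitrary. Theorem~\ref{thm:irr} treats that case, at the cost of additional error terms. Proposition~\ref{prop:sharp} shows that the two main ones cannot be improved in general, so some regularity of the compensator is needed to reach all orders. Corollary~\ref{cor:CT} recovers the theorem of \cite{CT}, under mild growth and integrability conditions, in a larger parameter range and with one coefficient corrected.

Expansions of arbitrary order are known in other settings. Bandi, Ren\`o and Svaluto-Ferro \cite{BRS} obtain them for semimartingale characteristics and compound Poisson jumps. The layered semimartingales of \cite{CT2} allow any jump activity but exclude roughness; the use of fractional layers is suggested there. Cuchiero, Hager, Pachschw\"oll and Pelizzari \cite{CHPP} expand expectations of fixed smooth functions of Brownian Volterra equations. The Bergomi--Guyon and forest expansions \cite{BG,AGR,FGR} concern continuous models. Cumulant recursions extend to jumps \cite{FHT}, but they do not give an expansion of \eqref{eq:L}, because with price jumps the $n$th cumulant of the normalized increment is typically of order $T^{1-n/2}$. For rough volatility, low-order expansions of option prices and implied volatilities are given in \cite{EFGR} without jumps and in \cite{FSV,BV} with infinite variation jumps. We know of no earlier expansion of \eqref{eq:L} to all orders that combines general rough characteristics with jumps.

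Our method builds on known ideas. The basic identity is a Fourier version of the decomposition formula of Al\`os \cite{A}, applied to the forward curve as in \cite{BG,VZ}. Iterating it gives a Dyson series, as used for Markovian L\'evy-type models in \cite{LPP}. The new step is a class of functionals that is stable under the iteration and in which every step gains a factor $T^H$, in spite of singular kernels, unbounded coefficients and jumps.

Section~\ref{sec:setup} describes the model and Section~\ref{sec:exp} states the expansions. Section~\ref{sec:app} contains the application to densities. The proofs occupy Sections~\ref{sec:p1}--\ref{sec:p3}.

\section{Setup and assumptions}\label{sec:setup}

The time $t$ is fixed, $T\in(0,1]$, and $\|\cdot\|_p$ is the $L^p$ norm given $\cF_t$. All functions and constants below may be $\cF_t$-measurable. The symbols $O$ and $o$ denote orders in probability as $T\to0$, uniformly for $u$ in compact sets.

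Let $W$ be an $m$-dimensional Brownian motion and $Y$ a predictable $\R^d$-valued process. Let $\mu$ be an integer-valued random measure with marks in a Polish space $E$ and compensator $\lambda(Y_s,z)\nu(dz)ds$, where $\nu$ is $\sigma$-finite. On $[t,t+1]$, the price satisfies
\begin{equation}\label{eq:x}
dx_s=\alpha(Y_s)ds+\sigma(Y_s)^\top dW_s+\int_E\gamma(z)\mu(ds,dz)+\int_E\delta(z)\wt\mu(ds,dz).
\end{equation}
We write $j=\gamma+\delta$ for the jump size. The state equation, required almost surely for each $s$ and only for the coordinates specified below, is
\begin{equation}\label{eq:Y}
Y_s=\bar y(s)+\int_t^sb(s,r,Y_r)dr+\int_t^sa(s,r,Y_r)dW_r+\int_t^s\!\int_Ec(s,r,Y_r,z)\wt\mu(dr,dz).
\end{equation}
The $\cF_t$-measurable curve $\bar y$ summarizes the past.

\begin{assA}
All coefficients are measurable, and smooth in $y$. There are $H\in(0,\frac12]$, a function $J\ge0$ on $E$ and constants $C_k$ with the following properties.
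\begin{enumerate}
\item For all $k\ge0$ and $t\le r<s\le t+1$, with $\nabla$ the derivative in $y$,
\begin{gather*}
|\nabla^k\alpha|+|\nabla^k\sigma|+|\nabla^k\lambda|\le C_k(1+|y|)^{C_k},\qquad |\nabla^kc|\le C_kJ(z)(1+|y|)^{C_k},\\
|\nabla^ka|+|\nabla^kb|\le C_k(s-r)^{H-1/2}(1+|y|)^{C_k}.
\end{gather*}
\item $\int_E(|\gamma|\wedge1+|\delta|\wedge\delta^2)\,d\nu<\infty$, and $\int_EJ^p\,d\nu<\infty$ for all $p\ge2$.
\item On $[t,t+1]$, both $|\bar y(s)|$ and $\|Y_s\|_p$ are bounded, for every $p$.
\end{enumerate}
\end{assA}

\begin{assB}
For an integer $N\ge1$, the coordinates split into possibly empty layers $y=(y^{(0)},\dots,y^{(N)})$ such that the following holds.
\begin{enumerate}
\item The functions $\alpha$, $\sigma$ and $\lambda$ depend on $y$ only through $y^{(0)}$.
\item For $n<N$, layer $n$ satisfies \eqref{eq:Y}, and $a^{(n)},b^{(n)},c^{(n)}$ depend on $y$ only through $y^{(0)},\dots,y^{(n+1)}$.
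\item No equation is imposed on $Y^{(N)}$. We set $a^{(N)}$, $b^{(N)}$, $c^{(N)}$ equal to zero and define
\[
\omega(T)=\sup_{s\in[t,t+T]}\|Y^{(N)}_s-\bar y^{(N)}(s)\|_2 .
\]
\end{enumerate}
\end{assB}

We comment on these assumptions. Layer $0$ drives the characteristics, layer $1$ drives the coefficients of layer $0$, and so on. With $\bar y^{(N)}\equiv Y^{(N)}_t$, the condition $\omega(T)\to0$ is mean-square continuity of the last layer. The volatility specification in \cite{CT} has this structure with $N=2$, up to negligible terms. We call the model \emph{closed} if every coordinate satisfies \eqref{eq:Y}. A closed model satisfies B$_N$ for every $N$, with $\omega=0$: put all coordinates in layer $0$.

The kernels need no regularity, and $H$ is only a lower bound for the Hurst parameters of the various components. In particular, $a$ can be a sum of bounded terms and multiples of
\[
k_H(s-r)=(s-r)^{H-1/2}/\Gamma(H+\tfrac12).
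\]
Jumps of $Y$ do not pass through a singular kernel. They may be unbounded, have infinite variation, and coincide with jumps of $x$.

The fixed size function $j$ is only a choice of marks; the time variation of the jumps is carried by $\lambda$. Taking $\lambda$ free of $z$ gives a time-changed L\'evy process with an arbitrary L\'evy measure. Jumps of the form $\int K(Y_s)dL_s$ are covered too, if $L$ is stable or tempered stable with index $\beta<2$, and $K$ is bounded away from $0$ and $\infty$ with derivatives of polynomial growth. In this case $j(z)=z$, $\nu(dz)=|z|^{-1-\beta}dz$ and $\lambda=c_\pm K(y)^\beta e^{-m_\pm|z|/K(y)}$.

\section{Short-time expansion of characteristic functions}\label{sec:exp}

\subsection{The expansion to all orders}

Put $\xi=u/\sqrt T$. The spot characteristic exponent of $x$ is
\begin{equation}\label{eq:Psi}
\Psi(y)=i\xi\alpha(y)-\tfrac12\xi^2|\sigma(y)|^2+\int_E\bigl(e^{i\xi j(z)}-1-i\xi\delta(z)\bigr)\lambda(y,z)\nu(dz).
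\end{equation}
A \emph{curve} is a Borel map $\y:[t,t+T]\to\R^d$ all of whose powers are integrable. Define
\[
P_{r,s}(\y)=\exp\Bigl(\int_r^s\Psi(\y(w))\,dw\Bigr),\qquad |P_{r,s}|\le1 .
\]
For a functional $F$ of a curve, $DF[\h]$ and $D^2F[\h,\h]$ denote its derivatives in the direction $\h$, computed by the chain rule under the integral signs. For example, $DP_{r,s}[\h]=P_{r,s}\int_r^s\Psi'(\y(w))\h(w)dw$.

Write $a_r$, $b_r$, $c_r(z)$ for the directions $a(\cdot,r,\y(r))$, $b(\cdot,r,\y(r))$, $c(\cdot,r,\y(r),z)$ on $(r,t+T]$. With $e_1,\dots,e_m$ the basis of $\R^m$, set
\begin{equation}\label{eq:B}
\begin{split}
\cB_rF(\y)={}&DF(\y)\bigl[b_r+i\xi a_r\sigma(\y(r))\bigr]+\frac12\sum_{l=1}^mD^2F(\y)[a_re_l,a_re_l]\\
&+\int_E\Bigl\{e^{i\xi j(z)}\bigl(F(\y+c_r(z))-F(\y)\bigr)-DF(\y)[c_r(z)]\Bigr\}\lambda(\y(r),z)\nu(dz).
\end{split}
\end{equation}
The terms of the expansion are $\cL^{(0)}_{t,T}(u)=P_{t,t+T}(\bar y)$ and
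\begin{equation}\label{eq:Ln}
\cL^{(n)}_{t,T}(u)=\int_{t<s_n<\dots<s_1<t+T}\bigl(P_{t,s_n}\cB_{s_n}P_{s_n,s_{n-1}}\cdots\cB_{s_1}P_{s_1,t+T}\bigr)(\bar y)\,ds_1\cdots ds_n ,
\end{equation}
where each $\cB$ acts on the whole product to its right. These are finite-dimensional integrals of the coefficients and their derivatives. No expectation remains to be evaluated.

\begin{theorem}\label{thm:main}
Suppose that Assumptions A and B$_N$ hold, and let $\underline\sigma=\inf_y|\sigma(y)|\ge0$. The integrals \eqref{eq:Ln} converge absolutely for $n\le N$. There is a finite $\cF_t$-measurable $C$ such that, for all $u\in\R$ and $T\in(0,1]$,
\begin{align}
|\cL^{(n)}_{t,T}(u)|&\le C(1+|u|)^{4n}\,T^{nH}e^{-\underline\sigma^2u^2/2},\qquad 0\le n\le N,\label{eq:terms}\\
\Bigl|\cL_{t,T}(u)-\sum_{n=0}^N\cL^{(n)}_{t,T}(u)\Bigr|&\le C(1+|u|)^{4N+2}\,T^{NH}\bigl(T^H+\omega(T)\bigr).\label{eq:main}
\end{align}
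In particular, the error is $o(T^{NH})$ if $\omega(T)\to0$. In a closed model it is $O(T^{(N+1)H})$ for every $N$.
\end{theorem}

Two features of \eqref{eq:Ln} make arbitrary order possible. First, price jumps enter only through $\Psi$ and the factor $e^{i\xi j}$, and are never expanded in powers of $\xi j$. Second, a jump of the state shifts the whole curve. A volatility jump of order one has probability of order $T$, so no finite Taylor expansion around $\bar y$ could in general reach an error $o(T)$.

\begin{remark}
Square-root and exponential coefficients can be treated by localization. Consider a closed model with $\lambda\equiv1$, $c=0$ and continuous $Y$ and $\bar y$, in which $a$ and $b$ are $k_H(s-r)$ times functions of $y$. Suppose that the coefficients are smooth near $\bar y(t)$. Examples are the rough Bergomi model and the rough Heston model with positive spot variance. Cutting off the coefficients outside a small ball gives a model satisfying Assumption~A. By local pathwise uniqueness and Kolmogorov's criterion, the two models agree on $[t,t+T]$ outside an event of probability $O(T^p)$, for every $p$. The original model therefore has the same expansion, with error $O(T^{(N+1)H})$.
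\end{remark}

We next make the second order explicit. Put $y_0=\bar y(t)$ and consider the condition
\begin{equation}\label{eq:F}
\sup_{s\in[t,t+T]}|\bar y(s)-y_0|=O(T^H).
\end{equation}
Write $\Theta=T\Psi$ and $\bar y_s=\bar y(t+sT)$. Functions without an argument are evaluated at $y_0$.

\begin{corollary}\label{cor:two}
Assume A, B$_2$ and \eqref{eq:F}, with $H<\frac12$. Suppose that $a(s,r,y)=k_H(s-r)a_1(y)+a_2(y)$ and that $c$ does not depend on $(s,r)$. With $\vv=a_1\sigma$,
\begin{equation}\label{eq:two}
\begin{split}
\cL_{t,T}(u)=\exp\biggl(&\int_0^1\Theta(\bar y_s)ds+iuT^H\int_0^1\!\int_0^sk_H(s-r)\Theta'(\bar y_s)\vv(\bar y_r)\,dr\,ds\\
&+\frac12\Theta'\Bigl[iu\sqrt T\,a_2\sigma+T\int_E(e^{i\xi j}-1)c\lambda\,d\nu\Bigr]+T^{2H}Q\biggr)\\
&\hspace{-1.5em}+O\bigl(T^{2H}\omega(T)+T^{3H}+T^{H+1/2}\bigr),
\end{split}
\end{equation}
where
\[
Q=\frac{\sum_l\Theta''[a_1e_l,a_1e_l]}{8H\,\Gamma(H+\frac12)\Gamma(H+\frac32)}+\frac{\sum_l(\Theta'a_1e_l)^2-u^2\Theta''[\vv,\vv]}{4(H+1)\Gamma(H+\frac32)^2}-\frac{u^2\,\Theta'\vv'\vv}{\Gamma(2H+3)} .
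\]
\end{corollary}

Because $\Theta$ includes the jump exponent, \eqref{eq:two} also contains the interactions between rough volatility and a rough jump intensity.

\subsection{General predictable jump sizes}

Let $x'$ be obtained from \eqref{eq:x} by replacing $\gamma(z)$ and $\delta(z)$ with predictable functions $\gamma(s,z)$ and $\delta(s,z)$. Let $\cL'_{t,T}$ be the analog of \eqref{eq:L} for $x'$, and put $\Delta(s,z)=\delta(s,z)-\delta(z)$.

\begin{assC}
We have $\lambda\equiv1$. For some $q\in(0,1]$, $\beta\in[1,2)$ and $H_\gamma,H_\delta\in(0,\frac12]$, the integral $\int_E(|\gamma|^q+|\delta|^\beta)d\nu$ is finite, and
\begin{align*}
\E_t\int_t^{t+T}\!\!\int_E|\gamma(s,z)-\gamma(z)|^q\nu(dz)ds&=O(T^{1+qH_\gamma}),\\
\E_t\int_t^{t+T}\!\!\int_E|\Delta(s,z)|^\beta\nu(dz)ds&=O(T^{1+\beta H_\delta}).
\end{align*}
\end{assC}

The relevant exponents are
\[
\rho_\gamma=1-\tfrac q2+qH_\gamma,\qquad \rho_\delta=1-\tfrac\beta2+\beta H_\delta,\qquad \kappa=1-\tfrac\beta2+H_\delta .
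\]
Let $L$ be the L\'evy process obtained from $x-x_t$ by freezing $Y$ at $y_0$. Set $\mathcal E_s=e^{i\xi L_s-(s-t)\Psi(y_0)}$ and
\begin{equation}\label{eq:K}
\cK_{t,T}(u)=i\xi e^{T\Psi(y_0)}\int_t^{t+T}\!\!\int_E(e^{i\xi j(z)}-1)\,\E_t[\mathcal E_s\Delta(s,z)]\,\nu(dz)ds .
\end{equation}

\begin{theorem}\label{thm:irr}
Under Assumptions A, B$_N$, C and \eqref{eq:F}, we have $\cK_{t,T}=O(T^\kappa)$ and
\[
\cL'_{t,T}=\sum_{n=0}^N\cL^{(n)}_{t,T}+\cK_{t,T}+O\bigl(T^{NH}(T^H+\omega(T))+T^{\rho_\gamma}+T^{\rho_\delta}+T^{\kappa+H}\bigr).
\]
The term $T^{\kappa+H}$ is always $O(T^{\rho_\delta})+o(T^{2H})$, and it is $O(T^{\rho_\delta})$ if $H_\delta\le H$.
\end{theorem}

For instance, take a closed model with $\gamma\equiv0$, $H=H_\delta=0.1$ and $\beta=1.2$. With $N=5$ the error is $O(T^{0.52})$, compared with $o(T^{0.2})$ at second order. The next result shows that $\rho_\gamma$ and $\rho_\delta$ cannot be increased.

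\begin{proposition}\label{prop:sharp}
Let $t=0$, $\beta\in(0,2)$ and $H'\in(0,\frac12)$. Take $\alpha=0$, $\sigma=1$, $\lambda=1$, and let $\nu$ have mass $k^{-2}2^{k\beta}$ at each of the points $\pm2^{-k}$, $k\ge1$. Let $B_s=\int_0^sk_{H'}(s-r)d\dot W_r$, with $\dot W$ a Brownian motion independent of $(W,\mu)$. Use the jump size $z(1+B_s)$ either as $\delta(s,z)$, if $\beta\ge1$, or as $\gamma(s,z)$ with $q=\beta$, if $\beta\le1$. Then Assumption~C holds with the corresponding exponent equal to $H'$, and $\cK_{0,T}$ and all $\cL^{(n)}_{0,T}$, $n\ge1$, vanish. For some $c>0$ and all small $T\in\{4^{-n}:n\in\mathbb N\}$,
\[
|\cL'_{0,T}(2\pi)-\cL^{(0)}_{0,T}(2\pi)|\ge c\,T^{1-\beta/2+\beta H'}/\log^2T .
\]
\end{proposition}

We finish by comparing with \cite[Theorem~3.1]{CT}, in the notation of that paper, except that its activity index $r$ is our $\beta$. There the price is \eqref{eq:ito} with Poisson $\mu$, $\sigma=f(v)$ and $H<\frac12$. The process $v$ is an It\^o semimartingale plus two fractional integrals with integrands $\sigma^v=h(\eta)$ and $\wt\sigma^v=\wt h(\wt\eta)$. The processes $\eta$, $\wt\eta$ and $\delta(\cdot,z)$ have fractional dynamics too. We call the assumptions of that paper CT-A and CT-B. They ask for $f,h,\wt h\in C^2$ and moments of order at most two. Part~5 of CT-B is equivalent to
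\begin{equation}\label{eq:old}
\rho_\gamma>2H,\qquad \rho_\delta>2H,\qquad H_\delta>H-\tfrac14\bigl(\tfrac2\beta-1\bigr).
\end{equation}

\begin{corollary}\label{cor:CT}
Assume CT-A, and parts 1--4 of CT-B at times $0$ and $t$. Suppose also that $f,h,\wt h$ are Lipschitz and that $\E_t\int|\gamma_v(s,z)|\nu(dz)$ is bounded for $s\in[t,t+1]$. Then the expansion of \cite[Theorem~3.1]{CT} holds with error $o(T^{2H})+O(T^{\rho_\gamma\wedge\rho_\delta})$ and with
\begin{equation}\label{eq:C2}
\begin{split}
C_2(u)_t=e^{-u^2\sigma_t^2/2}\biggl(&-\frac{u^2f'^2[(\sigma_t^v)^2+(\wt\sigma_t^v)^2]}{8H\,\Gamma(H+\frac12)\Gamma(H+\frac32)}+\frac{u^4\sigma_t^2f'\,[h'\sigma_t\sigma^\eta_t+f'(\sigma_t^v)^2]}{\Gamma(2H+3)}\\
&+\frac{u^4\sigma_t^2\{f'^2[2(\sigma_t^v)^2+(\wt\sigma_t^v)^2]+\sigma_tf''(\sigma_t^v)^2\}}{4(H+1)\Gamma(H+\frac32)^2}\biggr),
\end{split}
\end{equation}
where $f'$, $f''$ are evaluated at $v_t$ and $h'$ at $\eta_t$.
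\end{corollary}

The two added conditions ensure, among other things, that the conditional means in that expansion exist. The corollary removes the third inequality in \eqref{eq:old}. By Proposition~\ref{prop:sharp}, the error can fail to be $o(T^{2H})$ if either of the first two is strictly reversed. We do not settle the cases of equality.

\begin{remark}
The factor $2$ in the last line of \eqref{eq:C2} is absent from the arXiv version of \cite{CT}. It can be checked directly for $\sigma_s=\sigma_0+\int_0^sk_H(s-r)dW_r$, without drift or jumps. The normalized increment then has the law of $\sigma_0W_1+T^H\int_0^1\int_0^sk_H(s-r)dW_rdW_s$. Put $K(s)=\int_0^sk_H$. The shift $W_s\mapsto W_s+iu\sigma_0s$ shows that the coefficient of $u^4T^{2H}$ in $\log\cL_{0,T}(u)$ is
\[
\frac{\sigma_0^2}2\int_0^1(K(s)+K(1-s))^2ds=\frac{\sigma_0^2}{2(H+1)\Gamma(H+\frac32)^2}+\frac{\sigma_0^2}{\Gamma(2H+3)},
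\]
in agreement with \eqref{eq:C2}.
\end{remark}

\section{Application: Edgeworth expansion of the density}\label{sec:app}

When $x$ is a log-price, its conditional density determines short-dated option prices. To expand it, we must control $\cL_{t,T}(u)$ at all frequencies. Fournier and Printems \cite{FP} proved the existence of densities by approximating a process over a short final interval. Using our expansion on such an interval gives decay faster than any power.

\begin{theorem}\label{thm:dens}
Suppose that Assumption~A holds, the model is closed and $\underline\sigma>0$. For all $N,p\ge0$ there is a finite $\cF_t$-measurable $C$ such that, for $T\in(0,1]$,
\begin{equation}\label{eq:unif}
\sup_{u\in\R}\,(1+|u|)^p\Bigl|\cL_{t,T}(u)-\sum_{n=0}^N\cL^{(n)}_{t,T}(u)\Bigr|\le CT^{(N+1)H}.
\end{equation}
Consequently, $(x_{t+T}-x_t)/\sqrt T$ has a $C^\infty$ conditional density $p_{t,T}$. With $p^{(n)}_{t,T}(v)=\frac1{2\pi}\int e^{-iuv}\cL^{(n)}_{t,T}(u)du$, we have for every $k\ge0$
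\[
\sup_{v\in\R}\Bigl|\frac{d^k}{dv^k}\Bigl(p_{t,T}-\sum_{n=0}^Np^{(n)}_{t,T}\Bigr)(v)\Bigr|\le C_kT^{(N+1)H}.
\]
\end{theorem}

No condition is placed on the correlation between price and volatility, and the jumps need not have a density.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:p1}

On an event in $\cF_t$ of probability arbitrarily close to one, the countably many constants in Assumption~A have deterministic bounds. We therefore treat them as deterministic. We shift time so that $t=0$ and write $\E=\E_t$.

For $r\le w$, let $Y_{w|r}$ be the right-hand side of \eqref{eq:Y} with $s=w$ and all integrals stopped at $r$. For fixed $w$, this is a semimartingale in $r$. We choose a jointly measurable version and define the random curve $Z^r$ by
\[
Z^r(w)=Y_{w|r}\quad(w>r),\qquad Z^r(r)=Y_r .
\]
The Burkholder--Davis--Gundy (BDG) inequality, in Rosenthal's form for the jumps, gives
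\begin{equation}\label{eq:mom}
\|Y_{w|r}-\bar y(w)\|_p\le C_p(T^H+T^{1/p}),\qquad p\ge2,\quad r\le w\le T .
\end{equation}
So $Z^r(w)$ has uniformly bounded moments, and $\|Z^r(w)-\bar y(w)\|_2\le C(T^H+\omega(T))$.

With Section~\ref{sec:p3} in mind, we work on an arbitrary window $[t_0,T]$. Put
\[
\tau=T-t_0,\qquad U=1+|\xi|\sqrt\tau,\qquad \varepsilon=U^4\tau^H .
\]
Constants do not depend on $t_0$, $T$ or $\xi$ unless we say otherwise. Since $1+\xi^2\le U^2/\tau$, Assumption~A implies
\begin{equation}\label{eq:sym}
|\nabla^k\Psi(y)|\le C\frac{U^2}\tau(1+|y|)^{C},\qquad \int_E|e^{i\xi j}-1|^2d\nu\le C\frac{U^2}\tau,\qquad \Re\Psi\le-\tfrac12\underline\sigma^2\xi^2 .
\end{equation}

An \emph{elementary functional based at} $s\in[t_0,T]$ has the form
\[
G(\y)=g(\y_\w)\exp\Bigl(\int_s^T\Psi\bigl(\y(w)+\phi(w,\y_\w)\bigr)dw\Bigr),\qquad \y_\w=(\y(w_1),\dots,\y(w_k)),
\]
with \emph{nodes} $w_1,\dots,w_k\in[s,T]$. Here $g$ is smooth and complex-valued, and $\phi(w,\cdot)$ is smooth with real values in layer $0$. The functional has \emph{depth} at most $n$ if $g$ and $\phi$ involve only layers $0,\dots,n$.

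A \emph{class} $\mathcal C$ is specified by an upper bound on $k$ and a sequence of constants $C_l$. We say that $G\in\mathcal C$ has \emph{size} $M\ge1$ if
\begin{equation}\label{eq:class}
|\nabla^lg(\mathbf y)|+|\nabla^l\phi(w,\mathbf y)|\le C_l(M+|\mathbf y|)^{C_l},\qquad l\ge0 .
\end{equation}
For $r<s$, the product $P_{r,s}G$ is elementary and based at $r$: extend $\phi$ by zero. As $\phi$ is real, \eqref{eq:sym} gives
\begin{equation}\label{eq:Gbound}
|G(\y)|\le C(M+|\y_\w|)^C,\qquad |P_{t_0,s}G(\y)|\le C(M+|\y_\w|)^Ce^{-\underline\sigma^2\xi^2\tau/2}.
\end{equation}

The first lemma shows that $\cB$ maps an elementary functional to a mixture of elementary functionals with small total weight.

\begin{lemma}\label{lem:mix}
For every class $\mathcal C$ there is a class $\mathcal C'$ with the following property. Let $G\in\mathcal C$ be based at $s$, with size $M$ and depth at most $n<N$. For $t_0\le r<s$,
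\[
\cB_r(P_{r,s}G)=\int G_\zeta\,m_r(d\zeta),
\]
where $m_r$ is a complex measure, and $G_\zeta\in\mathcal C'$ is based at $r$, with depth at most $n+1$ and size $M_\zeta$. For every $p\ge0$,
\begin{equation}\label{eq:mass}
\int_{t_0}^s\!\int M_\zeta^p\,|m_r|(d\zeta)\,dr\le C_pM^p\varepsilon .
\end{equation}
\end{lemma}

\begin{proof}
Write $F=P_{r,s}G=ge^\Lambda$, where
\[
\Lambda=U^2\int_r^T\chi(w,\y(w),\y_\w)\frac{dw}\tau,\qquad \chi(w,y,\mathbf y)=\tau U^{-2}\Psi(y+\phi(w,\mathbf y)).
\]
By \eqref{eq:sym}, $\chi$ obeys bounds of the form \eqref{eq:class}. The chain rule gives
\[
DF[\h]=e^\Lambda\sum_i\partial_ig\,\h(w_i)+U^2\int_r^Tge^\Lambda\Bigl(\partial_y\chi\,\h(w)+\sum_i\partial_i\chi\,\h(w_i)\Bigr)\frac{dw}\tau .
\]
For fixed $w$, the coefficient of each component of $\h$ is elementary, with at most one new node, $w$. Applying this formula once and twice, we obtain
\begin{equation}\label{eq:rep}
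DF[\h]=U^2\int F_\zeta\,\h_l(w)\,\pi_1(d\zeta),\qquad D^2F[\h,\h]=U^4\int F_\zeta\,\h_l(w)\h_{l'}(w')\,\pi_2(d\zeta).
\end{equation}
Here $w,w',l,l'$ are functions of $\zeta$, and the coordinates $l,l'$ lie in layers $0,\dots,n$. The $F_\zeta$ belong to a fixed class, have size $M$ and depth at most $n$, and have nodes in $(r,T]$. The images of the positive measures $\pi_1,\pi_2$ under $w$ and under $w'$ are at most $C\pi_r$, where $\pi_r$ is the sum of $dw/\tau$ on $(r,T]$ and unit masses at $w_1,\dots,w_k$. For $0<\theta\le1$,
\begin{equation}\label{eq:kernel}
\int_{t_0}^s\!\int(w-r)^{\theta-1}\pi_r(dw)\,dr\le C_\theta\tau^\theta .
\end{equation}

Insert \eqref{eq:rep} into the first line of \eqref{eq:B}. Divide each factor $a(w,r,\y(r))$ or $b(w,r,\y(r))$ by $(w-r)^{H-1/2}$, and put that power into the measure. The normalized factors, and $\sigma(\y(r))$, are absorbed into $g$ by adding the node $r$. For the second derivative, use
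\[
2(w-r)^{H-1/2}(w'-r)^{H-1/2}\le(w-r)^{2H-1}+(w'-r)^{2H-1}.
\]
By \eqref{eq:kernel}, the three terms have total weights, after integration in $r$, at most
\[
CU^2\tau^{H+1/2},\qquad C|\xi|U^2\tau^{H+1/2}\le CU^3\tau^H,\qquad CU^4\tau^{2H}.
\]

With $c=c_r(z)$, the braces in \eqref{eq:B} equal
\begin{equation}\label{eq:jump}
(e^{i\xi j}-1)DF(\y)[c]+e^{i\xi j}\int_0^1(1-\vartheta)D^2F(\y+\vartheta c)[c,c]\,d\vartheta .
\end{equation}
The functional $\y\mapsto F_\zeta(\y+\vartheta c_r(z))$ is elementary, with the additional node $r$. Indeed, the shift replaces $\y(w_i)$ by $\y(w_i)+\vartheta c(w_i,r,\y(r),z)$ in $g$ and $\phi$, and adds $\vartheta c^{(0)}(w,r,\y(r),z)$ to $\phi$. By the chain rule, the result lies in a fixed class and has size $M+J(z)$. Absorb the factors $c/J$ and $\lambda$ into $g$. By \eqref{eq:sym} and the Cauchy--Schwarz inequality, the two terms of \eqref{eq:jump} contribute to \eqref{eq:mass} at most $CM^p$ times
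\[
U^2\tau\int_E|e^{i\xi j}-1|J(1+J)^pd\nu\le CU^3\tau^{1/2}\qquad\text{and}\qquad U^4\tau\int_EJ^2(1+J)^pd\nu\le CU^4\tau .
\]
Since $H\le\frac12$, all five weights are at most $C\varepsilon$. Only layers $0,\dots,n$ of $a,b,c$ were used, so the new depth is at most $n+1$.
\end{proof}

The construction is jointly measurable in all parameters. For fixed $r<s$, it also bounds $\int M_\zeta^p|m_r|(d\zeta)$ by a constant, depending on $s-r$, $\tau$ and $\xi$, times $M^p$. Moreover, the directions $a_r,b_r,c_r(z)$ are bounded on $[s,T]$. By dominated convergence, $G\mapsto\cB_r(P_{r,s}G)$ therefore commutes with mixtures in which the size has all moments.

Let $V_s=e^{i\xi(x_s-x_0)}$. By It\^o's formula,
\begin{equation}\label{eq:V}
dV_s=V_{s-}\Bigl(\Psi(Y_s)ds+i\xi\sigma(Y_s)^\top dW_s+\int_E(e^{i\xi j}-1)\wt\mu(ds,dz)\Bigr).
\end{equation}

\begin{lemma}\label{lem:ito}
Let $G$ be elementary, based at $s$ and of depth less than $N$, and put $F_r=P_{r,s}G$. Then
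\[
V_rF_r(Z^r)-\int_{t_0}^rV_v\,(\cB_vF_v)(Z^v)\,dv,\qquad r\in[t_0,s],
\]
is a martingale with moments of all orders. Up to left limits, its integrand with respect to $\wt\mu$ is
\begin{equation}\label{eq:Xi}
\Xi_r(z)=V_r\bigl(e^{i\xi j(z)}F_r(Z^r+c_r(z))-F_r(Z^r)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
In this proof constants may depend on $G$, $\tau$ and $\xi$. For fixed $w$, set
\[
\chi^w_r=\Psi\bigl(Y_{w|r}+\phi(w,(Y_{w_i|r})_i)\bigr),\qquad t_0\le r\le w\wedge s,
\]
with $\phi(w,\cdot)=0$ for $w<s$. The finite-dimensional It\^o formula shows that $\chi^w$ is a special semimartingale. Put $k_w(r)=(w-r)^{H-1/2}+(s-r)^{H-1/2}$. In every $L^p$, the drift, diffusion and jump coefficients of $\chi^w$ are bounded by $Ck_w(r)^2$, $Ck_w(r)$ and $CJ(1+J)^C$, respectively. The integral $\int k_w(r)^2dr$ is bounded uniformly in $w$. By the It\^o isometry, the stochastic integrals thus commute with integration in $w$.

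Layer $0$ satisfies \eqref{eq:Y}, so $\chi^w_w=\Psi(Y_w)$ for $w<s$. The exponent $\Lambda_r(Z^r)$ of $F_r(Z^r)$ is therefore
\[
\int_r^T\chi^w_r\,dw=\int_{t_0}^T\chi^w_{r\wedge w}\,dw-\int_{t_0}^r\Psi(Y_w)\,dw .
\]
Hence it is a semimartingale with diffusion coefficient $D\Lambda_r[a_r]$, jump coefficient $\Lambda_r(Z^r+c_r)-\Lambda_r(Z^r)$, and drift
\[
-\Psi(Y_r)+D\Lambda_r[b_r]+\frac12\sum_lD^2\Lambda_r[a_re_l,a_re_l]+\int_E\bigl(\Lambda_r(Z^r+c_r)-\Lambda_r(Z^r)-D\Lambda_r[c_r]\bigr)\lambda\,d\nu .
\]
Now apply the finite-dimensional It\^o formula to $V_r\,g((Y_{w_i|r})_i)\,e^{\Lambda_r(Z^r)}$. This process equals $V_rF_r(Z^r)$, also at $r=s$, because $Y_{s|s}=Y_s$ in the layers below $N$. The term $-\Psi(Y_r)$ cancels the drift in \eqref{eq:V}. The covariations with $V$ contribute $i\xi DF_r[a_r\sigma]$ and $\int(e^{i\xi j}-1)(F_r(Z^r+c_r)-F_r(Z^r))\lambda\,d\nu$. The total drift is thus $V_r\cB_rF_r(Z^r)$, and the jump coefficient is \eqref{eq:Xi}.

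By \eqref{eq:Gbound} and Doob's inequality for the processes $Y_{w_i|r}$, the supremum of $|V_rF_r(Z^r)|$ has all moments. So does the total variation of the drift, by Lemma~\ref{lem:mix} and Minkowski's inequality. The local martingale is therefore a martingale with all moments.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Start from $G=1$, based at $T$, and apply Lemma~\ref{lem:mix} repeatedly. For $n\le N$ we obtain a measure $m^{(n)}$, which includes integration over $t_0<s_n<\dots<s_1<T$, and functionals $G_\zeta$ in a fixed class. They are based at $s_\zeta=s_n$, have depth at most $n$, and represent $\cB_{s_n}P_{s_n,s_{n-1}}\cdots\cB_{s_1}P_{s_1,T}$. By induction on \eqref{eq:mass},
\begin{equation}\label{eq:massn}
\int M_\zeta^p\,|m^{(n)}|(d\zeta)\le C_p\varepsilon^n .
\end{equation}
Taking expectations in Lemma~\ref{lem:ito} at each step gives
\begin{equation}\label{eq:dyson}
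\E[V_T]=\sum_{n=0}^{N-1}\int\E\bigl[V_{t_0}(P_{t_0,s_\zeta}G_\zeta)(Z^{t_0})\bigr]m^{(n)}(d\zeta)+\int\E\bigl[V_{s_\zeta}G_\zeta(Z^{s_\zeta})\bigr]m^{(N)}(d\zeta).
\end{equation}
Fubini's theorem applies by \eqref{eq:Gbound} and \eqref{eq:massn}.

Now let $t_0=0$, so that $U=1+|u|$ and $Z^0=\bar y$ on $(0,T]$. For $n\le N$,
\[
\cL^{(n)}_{0,T}=\int(P_{0,s_\zeta}G_\zeta)(\bar y)\,m^{(n)}(d\zeta).
\]
Absolute convergence and \eqref{eq:terms} follow from \eqref{eq:Gbound} and \eqref{eq:massn}. The first $N$ terms of \eqref{eq:dyson} are $\cL^{(0)},\dots,\cL^{(N-1)}$. It remains to compare the last one with $\cL^{(N)}$.

Let $G$ be based at $s$ and have size $M$. We use $|e^z-e^{z'}|\le|z-z'|$ for $\Re z,\Re z'\le0$, the mean value theorem, \eqref{eq:sym} and the Cauchy--Schwarz inequality. They give
\[
\E|G(Z^s)-G(\bar y)|\le CM^CU^2\sup_w\|Z^s(w)-\bar y(w)\|_2\le CM^CU^2(T^H+\omega(T)).
\]
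Similarly, by \eqref{eq:V},
\[
|\E[V_s]-P_{0,s}(\bar y)|=\Bigl|\int_0^sP_{r,s}(\bar y)\,\E\bigl[V_r(\Psi(Y_r)-\Psi(\bar y(r)))\bigr]dr\Bigr|\le CU^2(T^H+\omega(T)).
\]
Hence $|\E[V_sG(Z^s)]-(P_{0,s}G)(\bar y)|\le CM^CU^2(T^H+\omega(T))$. Integration against $|m^{(N)}|$ proves \eqref{eq:main}.
\end{proof}

\section{Proofs of the remaining results of Section~\ref{sec:exp}}\label{sec:p2}

Here $u$ lies in a compact set and $t_0=t$. We take $t=0$ except in the last proof.

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Write $k=k_H(\cdot-r)$ and evaluate the coefficients at $\y(r)$. Using \eqref{eq:jump}, split $\cB_r$ into
\begin{gather*}
\cB^1_rF=i\xi DF[k\vv],\qquad \cB^2_rF=\frac12\sum_lD^2F[ka_1e_l,ka_1e_l],\\
\cB^3_rF=DF\Bigl[i\xi a_2\sigma+\int_E(e^{i\xi j}-1)c\lambda\,d\nu\Bigr],
\end{gather*}
and a remainder. The proof of Lemma~\ref{lem:mix} bounds their weights by constants times $T^H$, $T^{2H}$, $T^{1/2}$ and $T^{H+1/2}$. Weights multiply under iteration. Up to $O(T^{3H}+T^{H+1/2})$, we therefore need only $\cB^1,\cB^2,\cB^3$ in $\cL^{(1)}$, and $\cB^1\cB^1$ in $\cL^{(2)}$.

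We have $\cB^1_rP_{r,T}=P_{r,T}I_r$, where $I_r(\y)=i\xi\int_r^Tk_H(w-r)\Psi'(\y(w))\vv(\y(r))dw$. The integral $\ell=\int_0^TI_r(\bar y)dr$ is the second term in the exponent of \eqref{eq:two}. For $r'<r$,
\[
\cB^1_{r'}(P_{r',T}I_r)=P_{r',T}\bigl(I_{r'}I_r+\cB^1_{r'}I_r\bigr).
\]
The first product integrates to $\ell^2/2$. In all the other terms, replacing $\bar y$ by $y_0$ costs an extra factor $O(T^H)$, by \eqref{eq:F}. After this replacement,
\[
\cB^1_{r'}I_r=-\xi^2\int_r^Tk_H(w-r)\bigl(k_H(w-r')\Psi''[\vv,\vv]+k_H(r-r')\Psi'\vv'\vv\bigr)dw .
\]
Put $K(s)=\int_0^sk_H$. Over $0<r'<r<w<1$, the two kernel products integrate to
\[
\frac12\int_0^1K^2=\frac1{4(H+1)\Gamma(H+\frac32)^2}\qquad\text{and}\qquad\frac1{\Gamma(2H+3)} .
\]
Relative to $\cL^{(0)}$, the contribution of $\cB^2$ is
\[
\frac{T^{2H}}2\sum_l\Bigl((\Theta'a_1e_l)^2\int_0^1K^2+\Theta''[a_1e_l,a_1e_l]\int_0^1\!\int_0^sk_H^2\Bigr),
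\]
where $\frac12\int_0^1\int_0^sk_H^2=(8H\Gamma(H+\frac12)\Gamma(H+\frac32))^{-1}$. The contribution of $\cB^3$ is the third term in the exponent of \eqref{eq:two}; call it $\ell'$. Thus, within the stated error, $\cL=\cL^{(0)}(1+\ell+\frac12\ell^2+\ell'+T^{2H}Q)$. As $\ell=O(T^H)$ and $\ell'=O(T^{1/2})$, we may exponentiate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:irr}]
Let $\cN_p$ be the norm of $L^p(\Q\otimes ds\otimes\nu)$ over $[0,T]\times E$, and put $R_s=\int_0^s\int_E\Delta\,d\wt\mu$. By the BDG inequality and Assumption~C,
\begin{equation}\label{eq:R}
\sup_{s\le T}\|\xi R_s\|_\beta\le C|\xi|\,\cN_\beta(\Delta)=O(T^{\rho_\delta/\beta}).
\end{equation}
We first linearize as in \cite{CT}. The bounds $|e^{iv}-1|\le2|v|^q$ and $|e^{iv}-1-iv|\le C|v|^\beta$, with the subadditivity of $|v|^q$, give
\[
\cL'_{0,T}-\cL_{0,T}=i\xi\E[V_TR_T]+O(T^{\rho_\gamma}+T^{\rho_\delta}).
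\]
If $\beta=1$, then $\kappa=\rho_\delta$, both $i\xi\E[V_TR_T]$ and $\cK$ are $O(T^{\rho_\delta})$, and Theorem~\ref{thm:main} completes the proof. So let $\beta>1$, and let $p>2$ be its conjugate exponent. We have
\begin{equation}\label{eq:kappa}
\cN_p(e^{i\xi j}-1)\le CT^{(1-\beta/2)/p},\qquad \kappa=\frac{\rho_\delta}\beta+\frac{1-\beta/2}p .
\end{equation}
H\"older's inequality gives $\cK=O(T^\kappa)$.

Let $G$ be as in Lemma~\ref{lem:ito}, with size $M$. The martingale of that lemma is in $L^p$, and $R$ is in $L^\beta$. Integration by parts therefore yields
\begin{equation}\label{eq:parts}
\E[V_sG(Z^s)R_s]=\int_0^s\E[V_r(\cB_rF_r)(Z^r)R_r]dr+\int_0^s\!\int_E\E[\Xi_r(z)\Delta(r,z)]\nu(dz)dr .
\end{equation}
By \eqref{eq:Xi} and the mean value theorem, $\|\Xi_r(z)\|_p\le CM^C(|e^{i\xi j}-1|+J(1+J)^C)$. By \eqref{eq:R} and \eqref{eq:kappa}, $\xi$ times the last term of \eqref{eq:parts} is at most $M^CO(T^\kappa)$.

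Iterate \eqref{eq:parts} $N$ times, starting from $G=1$, and use \eqref{eq:massn}. With $\Xi^0$ the coefficient \eqref{eq:Xi} for $G=1$ and $s=T$, we obtain
\[
i\xi\E[V_TR_T]=i\xi\int_0^T\!\!\int_E\E[\Xi^0_r(z)\Delta(r,z)]\nu(dz)dr+O\bigl(T^{\kappa+H}+T^{NH+\rho_\delta/\beta}\bigr).
\]
By Young's inequality, $T^{NH+\rho_\delta/\beta}\le T^{pNH}+T^{\rho_\delta}\le T^{(N+1)H}+T^{\rho_\delta}$.

It remains to compare the integral with $\cK$. We have
\begin{align*}
\Xi^0_r-(e^{i\xi j}-1)\mathcal E_re^{T\Psi(y_0)}={}&V_re^{i\xi j}\bigl(P_{r,T}(Z^r+c_r)-P_{r,T}(Z^r)\bigr)\\
&+(e^{i\xi j}-1)\bigl(V_rP_{r,T}(Z^r)-e^{i\xi L_r+(T-r)\Psi(y_0)}\bigr).
\end{align*}
The first term has $\cN_p$-norm $O(T^{1/p})$. By \eqref{eq:mom} and \eqref{eq:F}, every positive integer power of $|Y^{(0)}_{w|r}-y_0^{(0)}|$ has $L^p$ norm $O(T^H+T^{1/p})$. The processes $x-x_0$ and $L$ have the same jumps, so the BDG inequality gives the same bound for the last bracket. By H\"older's inequality, the integral differs from $\cK$ by $O(T^{\rho_\delta/\beta+1/p}+T^{\kappa+H})$. Since $\rho_\delta\le1$, the first of these terms is $O(T^{\rho_\delta})$. Theorem~\ref{thm:main} now gives the expansion.

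Finally, \eqref{eq:kappa} and Young's inequality give $T^{\kappa+H}\le T^{\rho_\delta}+T^{1-\beta/2+pH}$, and the last term is $o(T^{2H})$. If $H_\delta\le H$, then $\kappa+H\ge\rho_\delta$ because $\beta<2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
We have $\int|z|^\beta d\nu<\infty$, which gives Assumption~C. The terms $\cL^{(n)}$, $n\ge1$, vanish because there is no state. The term $\cK$ vanishes because $B$ is centered and independent of $L$. Put $\rho=1-\beta/2+\beta H'$. Conditioning on $B$ and using the symmetry of $\nu$, we get $\cL'=\cL^{(0)}\E[e^S]$, where
\[
S=\int_0^T\!\!\int\bigl(\cos(\xi z(1+B_s))-\cos(\xi z)\bigr)\nu(dz)ds .
\]
Since $T\int(1-\cos\xi z)d\nu$ is bounded, $S$ is bounded above and $\cL^{(0)}$ is bounded away from zero. Hence $\E[e^S]=1+\E[S]+O(\E[S^2])$. The inequality
\[
|\cos(v(1+b))-\cos v|\le2|v|^\beta(|b|^{\beta\wedge1}+|b|^\beta)
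\]
gives $\E[S^2]=O(T^{2-\beta+2(\beta\wedge1)H'})$. This exponent exceeds $\rho$.

Let $T=4^{-n}$ and $u=2\pi$, so that $\xi=2\pi2^n$. As $\operatorname{Var}B_s=c's^{2H'}$ for some $c'>0$,
\[
-\E[S]=\int_0^T\!\!\int\cos(\xi z)\bigl(1-e^{-c'\xi^2z^2s^{2H'}/2}\bigr)\nu(dz)ds .
\]
The atoms with $k>n$ contribute $O(T^{2H'}\sum_{k>n}2^{k(\beta-2)})=O(T^{1-\beta/2+2H'})$. This exponent also exceeds $\rho$. For $k\le n$ we have $\cos(\xi z)=1$, so these atoms contribute nonnegative amounts. For $k=\lceil n(1-2H')\rceil$ we have $\xi2^{-k}T^{H'}\in(\pi,2\pi]$. That atom alone contributes at least a constant times $Tk^{-2}2^{k\beta}\ge n^{-2}T^\rho$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:CT}]
We use the notation of \cite{CT}. The freezing of coefficients in Steps 1 and 2 follows Section~7 of that paper.

\emph{Step 1: a closed model.} Define $\bar y=(\bar y_1,\bar y_2,\bar y_3)$ from the formulas for $(v_s,\eta_s,\wt\eta_s)$ by stopping all integrals, and the remainders $\theta,\wt\theta$, at $t$. Given $\cF_0$, the derivative of $\bar y$ at $s>t$ has $L^2$ norm at most $C(s-t)^{H-1}$. This proves \eqref{eq:F}. Applying the BDG inequality to each term in the dynamics of $\delta$, parts 3 and 4 of CT-B give Assumption~C, with $\gamma(z)=\gamma(t,z)$ and $\delta(z)=\delta(t,z)$.

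Let $f_2$ be the quadratic Taylor polynomial of $f$ at $v_t$. Let $h_1,\wt h_1$ be the linear ones of $h,\wt h$ at $\eta_t,\wt\eta_t$. Define $\eta^\circ,\wt\eta^\circ$ by adding to $\bar y_2,\bar y_3$ the integrals over $[t,s]$ in the formulas for $\eta,\wt\eta$, with kernel $k_H$ and integrands frozen at $t$. Set
\[
v^\circ_s=\bar y_1(s)+\int_t^sk_H(s-r)\bigl(h_1(\eta^\circ_r)dW_r+\wt h_1(\wt\eta^\circ_r)d\wt W_r\bigr)+\mathcal M_s .
\]
Here $\mathcal M$ is the L\'evy martingale started at $t$ with Brownian coefficients $\eta^v_t,\wt\eta^v_t,\overline\eta^v_t$ and jump coefficient $\delta_v(t,z)\mathbf 1_{\{|\delta_v(t,z)|\le1\}}$. The left limit version of $Y=(v^\circ,\eta^\circ,\wt\eta^\circ)$, with drift $\alpha_t$ and volatility $f_2(v^\circ)$, is a closed model satisfying Assumption~A.

\emph{Step 2: the approximation error.} All bounds are uniform in $s\in[t,t+T]$. The kernels of \cite{CT} differ from $k_H(s)$ by $O(s^{H+1/2})$. Part~2 of CT-B thus gives $\|\eta_s-\eta^\circ_s\|_2=o(T^H)$. As $h$ is Lipschitz and $C^2$, we have $|h-h_1|\le C|\cdot-\eta_t|^2$, and hence $\|h(\eta_s)-h_1(\eta^\circ_s)\|_2=o(T^H)$. The same holds for $\wt h$ and $\wt\eta$. Let
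\[
I_s=\int_t^s\!\int\bigl(\gamma_v(r,z)+\delta_v(t,z)\mathbf 1_{\{|\delta_v(t,z)|>1\}}\bigr)\mu(dr,dz).
\]
Then $\E_t[\sup|I|+\sup\mathcal M^2]=O(T)$. By the It\^o isometry and part~2 of CT-B,
\[
\|v_s-I_s-v^\circ_s\|_2=o(T^{2H})+O(T^{H+1/2})=o(T^{2H}).
\]
The process $S_s=v^\circ_s-v_t-\mathcal M_s$ is $O(T^H)$ in every $L^p$. For each $\epsilon>0$, we have $|(f-f_2)(v_t+y)|\le\min(Cy^2,\epsilon y^2+C_\epsilon|y|^3)$. Distinguishing whether $|\mathcal M_s|\ge|S_s|$, we find
\[
|\sigma_s-f_2(v^\circ_s)|\le C|I_s|+C|v_s-I_s-v^\circ_s|+C\mathcal M_s^2+4\epsilon S_s^2+8C_\epsilon|S_s|^3 .
\]
Letting $\epsilon\to0$ after $T\to0$, and using the BDG inequality in $L^1$, we obtain
\[
\E_t|\sigma_s-f_2(v^\circ_s)|+\E_t\Bigl|\xi\int_t^{t+T}(\sigma_s-f_2(v^\circ_s))dW_s\Bigr|=o(T^{2H}).
\]
Freezing the drift costs $O(T^{H+1/2})$. By Theorem~\ref{thm:irr}, the characteristic function in \cite{CT} therefore equals the exponential in \eqref{eq:two} plus $\cK$, with error $o(T^{2H})+O(T^{\rho_\gamma\wedge\rho_\delta})$.

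\emph{Step 3: the terms of \eqref{eq:two}.} In this model
\[
\Theta(y)=iu\alpha_t\sqrt T-\tfrac12u^2f_2(y_1)^2+T\psi_t(\xi),\qquad \vv(y)=f_2(y_1)\bigl(h_1(y_2),\sigma^\eta_t,\sigma^{\wt\eta}_t\bigr).
\]
Step 2 gives $\E_t[v_s]=\bar y_1(s)+o(T^{2H})$, $\E_t[\sigma^v_s]=h_1(\bar y_2(s))+o(T^H)$, and
\[
\E_t[\sigma_s]=f_2(\bar y_1(s))+\tfrac12f''(v_t)\bigl[(\sigma^v_t)^2+(\wt\sigma^v_t)^2\bigr]\int_0^{s-t}k_H^2+o(T^{2H}).
\]
Substitute these in \eqref{eq:two}. The first two terms of the exponent become the drift, variance, jump and rough leverage terms of \cite{CT}, including $C'_{1,0}$. One term is left over, and it cancels the part of $T^{2H}Q$ proportional to $u^2\sigma_tf''$. The third term equals $-\frac12iu^3\sigma_t^2f'\eta^v_t\sqrt T+C_{1,4}+O(T)$. Finally,
\[
\Theta''[\vv,\vv]=-u^2(f'^2+\sigma_tf'')\sigma_t^2(\sigma^v_t)^2,\qquad \Theta'\vv'\vv=-u^2\sigma_t^2f'\bigl[f'(\sigma^v_t)^2+h'\sigma_t\sigma^\eta_t\bigr],
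\]
so the rest of $Q$ is the bracket in \eqref{eq:C2}. We have $T\psi_t(\xi)\to0$ and $T\phi_t(\xi)=O(T^{1/2})$. Moving $C_{1,4}$ and this bracket out of the exponent, with the prefactors used in \cite{CT}, thus costs $o(T^{2H})$.

\emph{Step 4: the term $\cK$.} In the integrals over $[t,s]$ that enter $\Delta(s,z)$, freeze the integrands and replace the kernels by $k_{H_\delta}$. Also drop the increment of $\theta_\delta$. By part~4 of CT-B, this changes $\Delta(s,z)$ by at most $CC_t(z)T^{2H_\delta}$ in $L^1$. We have $\int|e^{i\xi j}-1|C_t(z)\nu(dz)\le CT^{(1-\beta)/2}$ by H\"older's inequality. The effect on $\E_t[(\mathcal E_s-1)\Delta(s,z)]$ therefore changes $\cK$ by $O(T^{1-\beta/2+2H_\delta})=O(T^{\rho_\delta})$.

Since $d\mathcal E_s=\mathcal E_{s-}(i\xi\sigma_tdW_s+\int(e^{i\xi j}-1)\wt\mu(ds,dz))$, computing covariations shows that, up to this error, $\E_t[\mathcal E_s\Delta(s,z)]$ equals
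\[
\E_t[\Delta(s,z)]+i\xi\sigma_t\Bigl(\frac{\sigma^\delta(t,z)(s-t)^{H_\delta+1/2}}{\Gamma(H_\delta+\frac32)}+\eta^\delta(t,z)(s-t)\Bigr)+(s-t)\int\delta_\delta(t,z,z')(e^{i\xi j(z')}-1)\nu(dz').
\]
Inserted in \eqref{eq:K}, these four terms give $e^{T\Psi(y_0)}$ times $C'_{1,1}$, $C_{1,1}$, $C_{1,2}$ and $C_{1,3}$. Replacing $e^{T\Psi(y_0)}$ by $e^{-u^2\sigma_t^2/2+T\varphi_t(\xi)}$ costs $O(T^{\kappa+1/2})=O(T^{\kappa+H})$. All terms of the expansion are now identified.
\end{proof}

\section{Proof of Theorem~\ref{thm:dens}}\label{sec:p3}

Take $t=0$ and put $\theta=H/8$. Since the model is closed, \eqref{eq:terms}, \eqref{eq:main} and \eqref{eq:dyson} hold with any large integer $K$ in place of $N$, and $\omega=0$.

First let $|u|\le T^{-\theta}$. By \eqref{eq:main},
\[
(1+|u|)^p\Bigl|\cL_{0,T}-\sum_{n=0}^K\cL^{(n)}_{0,T}\Bigr|\le CT^{(K+1)H-(p+4K+2)H/8}\le CT^{(N+1)H}
\]
for large $K$. As $\underline\sigma>0$, \eqref{eq:terms} bounds the weighted terms with $N<n\le K$ by $CT^{(N+1)H}$ too.

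Now let $|u|>T^{-\theta}$, so that $|\xi|\ge T^{-1/2-\theta}\ge1$. Choose the window length $\tau=|\xi|^{-2+2\theta}$. It satisfies $\tau\le T^{(1+2\theta)(1-\theta)}\le T$. For this window,
\[
\xi^2\tau=|\xi|^{2\theta},\qquad \varepsilon\le16|\xi|^{4\theta-2H+2H\theta}\le16|\xi|^{-H}.
\]
Apply \eqref{eq:dyson} with $t_0=T-\tau$. By \eqref{eq:Gbound}, \eqref{eq:massn} and $|V|=1$,
\[
|\cL_{0,T}(u)|\le C\bigl(e^{-\underline\sigma^2|\xi|^{2\theta}/2}+|\xi|^{-KH}\bigr)\le C|u|^{-KH}T^{KH/2}.
\]
In the same region, \eqref{eq:terms} gives $(1+|u|)^p|\cL^{(n)}_{0,T}(u)|\le C|u|^{-K}\le CT^{K\theta}$ for $n\le N$. Taking $K$ large proves \eqref{eq:unif}.

By \eqref{eq:terms} and \eqref{eq:unif}, $\cL_{0,T}$ decays faster than any power of $|u|$, so the density exists and is smooth. Fourier inversion, with $p=k+2$ in \eqref{eq:unif}, gives the last assertion. \qed

\end{document}
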